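# The best point for Candidate's formula via a change of variables

Claude

*Autonomous unpublished manuscript*

Candidate's formula turns a kernel estimate of the posterior density at one point into an estimate of the marginal likelihood. Hsiao, Huang and Chang (2004) gave a rule for choosing that point. In dimension $p$, with the bandwidth matrix tuned at each point, the leading term of the mean square relative error is least where the absolute Hessian determinant, divided by the $(p+2)$th power of the density, is least. We prove this rule without solving any optimization problem. One change of variables splits the error into a factor depending on the point and a factor depending on the new bandwidth variable. One rank-one formula handles singular and indefinite Hessians together. Among points near which the posterior is positive and twice continuously differentiable, the rule holds on every connected set, and on every set without an indefinite Hessian. On other sets it can fail, and we determine exactly when. For independent draws, and under a tail condition, we also derive the error expansion on which the rule rests.

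*Keywords:* bandwidth matrix, Candidate's formula, kernel density estimation, marginal likelihood, mean square relative error

## 1. Introduction

Bayesian model comparison depends on the constant that normalizes a posterior distribution. If data $y$ have likelihood $f(y\mid\theta)$ and $\theta\in R^p$ has prior density $\pi(\theta)$, this constant is

$$C=\int_{R^p} f(y\mid\theta)\pi(\theta)\,d\theta .$$

Wherever the posterior density is positive, it also satisfies

$$C=\frac{f(y\mid\theta)\pi(\theta)}{\pi(\theta\mid y)}, \tag{1}$$

which is Candidate's formula (Besag 1989, Chib 1995). Hsiao, Huang and Chang (2004), hereafter HHC, replaced the denominator by a kernel estimate. Their Theorem 1 gives the usual order of accuracy. Their main result, Theorem 2, says that the estimate is asymptotically best at a minimizer of

$$Q(\theta)=\frac{\operatorname{abs}\{|\pi^{(2)}(\theta\mid y)|\}}{\pi(\theta\mid y)^{p+2}}, \tag{2}$$

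where $\pi^{(2)}$ is the Hessian and $|\cdot|$ denotes the determinant of a matrix.

HHC reach (2) by finding the optimal bandwidth matrix at each point. They diagonalize the Hessian, reduce to diagonal bandwidths, solve $p$ stationarity equations, optimize a remaining scalar and substitute back. Their lemma for this step assumes a semidefinite Hessian. The same bandwidth problem has a longer history in density estimation (Parzen 1962, Fukunaga and Hostetler 1973). Terrell and Scott (1992) separated it into definite, indefinite and singular semidefinite cases. Rodríguez (2000) optimized the size of the window, changed variables by a square root of the Hessian, and then optimized the shape. Klebanov (2018) gave a short account in which the definite case is solved by a matrix stationarity equation and the indefinite case by balancing eigenvalues. A standard shortcut for the definite case finds the shape from the inequality of arithmetic and geometric means, and the size by calculus.

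In this article we observe that comparing two points requires neither the optimal shape nor the optimal size. After a suitable substitution, every point with a definite Hessian poses the same minimization problem, multiplied by a power of $Q(\theta)$. That problem can be left unsolved. At every other point, stretching the kernel along a direction of zero curvature drives the leading error to zero. The equivariance behind the substitution is well known (see Rodríguez 2000, Klebanov 2018). Using such an invariance to identify an infimum up to a constant is a device from finite element approximation (Mirebeau 2010), where stretching along a null direction also appears (Cohen and Mirebeau 2009). The value of the optimal error is not new. Our contribution is the short route to the best point and the exact range of validity of the rule. This range includes all connected sets of points near which the posterior is positive and twice continuously differentiable.

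Section 2 states the results. Section 3 gives examples, including two which show that the restrictions we state cannot simply be dropped. Section 4 concludes, and the Appendix contains the proofs.

## 2. The nonparametric Candidate's estimate

### 2.1. *The setting*

Write $q(\theta)=\pi(\theta\mid y)$, extended by zero to $R^p$. Let $\Omega$ be the set of points near which $q$ is positive and twice continuously differentiable, and let $A(\theta)$ be the Hessian of $q$. We call $A$ *definite* if $A$ or $-A$ is positive definite, and *indefinite* if it has eigenvalues of both signs. Let $\mathcal H$ be the set of symmetric positive definite $p\times p$ matrices.

As in HHC, the kernel $K(u)=\mathcal K(u^Tu)$ is nonnegative and satisfies

C1. $\int K(u)\,du=1$;

C2. $k_2=\int u_1^2K(u)\,du$ and $v=\int K^2(u)\,du$ are finite.

Radial symmetry gives $\int uK(u)\,du=0$ and $\int uu^TK(u)\,du=k_2I$. For posterior draws $\theta^{(1)},\dots,\theta^{(m)}$ and $H\in\mathcal H$, set

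$$\hat q(\theta)=\frac1{m|H|^{1/2}}\sum_{i=1}^mK\big(H^{-1/2}(\theta-\theta^{(i)})\big),\qquad \hat C=\frac{f(y\mid\theta)\pi(\theta)}{\hat q(\theta)} .$$

The draws are taken to be independent, as they are in the variance calculation of HHC. By (1), the mean square relative error is

$$R_m(\theta,H)=E\Big(\frac C{\hat C}-1\Big)^2=E\Big(\frac{\hat q(\theta)}{q(\theta)}-1\Big)^2 .$$

Abbreviate $q=q(\theta)$ and $A=A(\theta)$. The leading part of $R_m$, called the asymptotic mean square relative error, is

$$L_m(\theta,H)=\frac{k_2^2}{4}\Big(\frac{\operatorname{tr}(HA)}{q}\Big)^2+\frac{v}{m\,q\,|H|^{1/2}} . \tag{3}$$

The best point in the sense of HHC is one that minimizes $\inf_HL_m(\theta,H)$; see their equation (12) and the argument following it. Since $L_m(\theta,m^{-2/(p+4)}H)=m^{-4/(p+4)}L_1(\theta,H)$, we have

$$\inf_{H\in\mathcal H}L_m(\theta,H)=m^{-4/(p+4)}\rho(\theta),\qquad\text{where }\ \rho(\theta)=\inf_{H\in\mathcal H}L_1(\theta,H). \tag{4}$$

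A best point is therefore a minimizer of $\rho$.

### 2.2. *Theoretical results*

The first theorem justifies (3). It is the classical bias and variance expansion (Parzen 1962, Cacoullos 1966), and we prove it to keep the article self-contained. It needs some control of posterior mass far from $\theta$, which HHC leave implicit.

C3. At least one of the following holds:

- (i) the posterior density is bounded;
- (ii) $K$ has bounded support;
- (iii) $\|u\|^{p+2}K(u)\to0$ as $\|u\|\to\infty$, and the ratio of the extreme eigenvalues of $H$ stays bounded.

**Theorem 1.** *Let $\theta\in\Omega$, and assume independent draws and C1–C3. As $\operatorname{tr}H\to0$,*

$$R_m(\theta,H)=\Big(\frac{k_2\operatorname{tr}(HA)}{2q}+o(\operatorname{tr}H)\Big)^2+\frac{v+o(1)}{m\,q\,|H|^{1/2}}, \tag{5}$$

*where the $o$ terms do not depend on $m$. Hence $R_m=O(\{\operatorname{tr}H\}^2)+O(m^{-1}|H|^{-1/2})$. This is $O(m^{-4/(p+4)})$ when every eigenvalue of $H$ has exact order $m^{-2/(p+4)}$.*

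The main theorem concerns (3) alone and does not need C3.

**Theorem 2.** *Assume C1 and C2.*

*(a) There is a constant $\kappa\ge0$, depending only on $p$ and $K$, such that for every $\theta\in\Omega$*

$$\rho(\theta)=\begin{cases}\kappa\,Q(\theta)^{2/(p+4)}&\text{if }A(\theta)\text{ is definite},\\[2pt] 0&\text{otherwise.}\end{cases}$$

*(b) Let $\theta^*$ minimize $Q$ over a set $\Theta\subseteq\Omega$. Then $\theta^*$ minimizes $\rho$ over $\Theta$, unless $A(\theta^*)$ is definite and $\Theta$ also contains a point with indefinite Hessian. This exception cannot occur if $\Theta$ is connected or if $p=1$.*

Part (b) is the theorem of HHC. It contains the semidefinite case treated by their proof, and it also allows indefinite Hessians. Their statement does not list the exception, but the first corollary shows that the conclusion is false whenever the exception occurs. Thus (b) proves their statement in every case in which it is true.

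Neither corollary is used in the proof of Theorem 2.

**Corollary 1.** *Under C1 and C2,*

$$\kappa=\tfrac14(p+4)(pk_2^2)^{p/(p+4)}v^{4/(p+4)}>0 .$$

*Consequently, in the exceptional case of Theorem 2(b), $\theta^*$ does not minimize $\rho$ over $\Theta$. If no Hessian on $\Theta$ is indefinite, then $Q$ and $\rho$ have the same minimizers there.*

The second corollary carries Theorem 2 over from the leading term to the exact error.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\rho(\theta)=\inf_{(H_m)}\ \liminf_{m\to\infty}\ m^{4/(p+4)}R_m(\theta,H_m),$$

*where the infimum runs over all nonrandom sequences with $\operatorname{tr}H_m\to0$ along which C3 holds. The same is true with $\limsup$ in place of $\liminf$.*

### 2.3. *Guidelines for using the rule*

1. *Normalization.* Replacing the posterior in (2) by $f(y\mid\theta)\pi(\theta)$ multiplies $Q$ by $C^{-2}$. So $\theta^*$ can be found without knowing $C$.
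2. *Bandwidth.* The rule compares points when each has its own bandwidth matrix. It makes no claim for a bandwidth shared by all points.
3. *Zero leading error.* In the setting of Corollary 2, $\rho(\theta)=0$ means that the error can eventually be brought below any fixed positive multiple of $m^{-4/(p+4)}$. Ranking such points among themselves requires higher order terms.

## 3. Examples

### 3.1. *One dimensional case*

Here $\rho=\kappa\,(\operatorname{abs}\{q''\}/q^3)^{2/5}$ throughout $\Omega$, so every inflection point is a best point. This gives $\pm1$ for the standard normal density and $2$ for gamma(2,1), in agreement with HHC. For the Student-$t$ density with $\nu$ degrees of freedom, the rule gives $\pm\{\nu/(\nu+2)\}^{1/2}$, rather than the mode used in their simulation.

### 3.2. *Multi-dimensional case*

For the standard normal density with $p\ge2$, we have $A=q\,(\theta\theta^T-I)$ and $Q=\operatorname{abs}\{\|\theta\|^2-1\}/q^2$. The rule selects the unit sphere, where $\rho=0$. Outside the sphere the Hessian is indefinite, so $\rho=0$ although $Q>0$. Even for a normal posterior, then, the second line of Theorem 2(a) is needed.

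To see that the exception in Theorem 2(b) can occur, let $p=2$, write $x=\theta-(3,0)^T$, and take

$$q(\theta)=\begin{cases}c\,(1-\|\theta\|^2)&\text{if }\|\theta\|<1,\\ c\,(2+x_1^2-x_2^2)/10&\text{if }\|x\|<1,\\ 0&\text{otherwise,}\end{cases}$$

where $c$ normalizes the density. On the first disc the Hessian is definite and $Q\ge4/c^2$, with equality only at the origin. On the second disc it is indefinite and

$$Q\ge\frac{c^2/25}{(3c/10)^4}=\frac{400}{81c^2}>\frac4{c^2}.$$

Thus $\theta^*=0$ and $\rho(\theta^*)>0$, while $\rho$ vanishes on the second disc.

### 3.3. *Unbounded posterior*

Theorem 1 is false if C3 is omitted; Skorski (2019) discusses this kind of failure. Let $p=2$ and $K(u)=\phi(u_1)\phi(u_2)$, with $\phi$ the standard normal density. Choose a posterior that is smooth and positive near $0$ and at least $c\operatorname{abs}\{\theta_2\}^{-1/2}$ almost everywhere on $[1,2]\times[-1,1]$, for some $c>0$.

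Take $H=\operatorname{diag}(h^2,\varepsilon^2)$ with $h^2=8/\log m$ and $\varepsilon=m^{-1/2}$. Then $\operatorname{tr}H\to0$ and $m|H|^{1/2}\to\infty$. Yet the strip $[1,2]\times[-\varepsilon,\varepsilon]$ alone gives

$$E\hat q(0)\ge\frac{2c\,\phi(1)\,\phi(2/h)}{h\,\varepsilon^{1/2}}=\frac{2c\,\phi(1)\,\phi(0)}{h}\to\infty .$$

## 4. Concluding remarks

The proof explains the exponent $p+2$. Under a linear change of parameter $\theta=S\eta$ with $|S|>0$, the density is multiplied by $|S|$ and its Hessian determinant by $|S|^{p+2}$. The ratio $Q$ is unchanged, and so is the estimate $\hat C$ when the bandwidth is transformed accordingly. Once the density value and a definite Hessian have been standardized in this way, $Q$ is the only feature of the point that remains in (3).

Our statements about the exact error assume independent draws and nonrandom bandwidths. Theorem 2 applies equally to Markov chain output whenever the leading error has the form (3), but we have not established that form for dependent samples.

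## Appendix of proofs

**Proof for Theorem 1:** For $j=1,2$, let $J_j=\int K^j(u)\,q(\theta+H^{1/2}u)\,du$. By independence,

$$E\hat q(\theta)=J_1,\qquad m|H|^{1/2}\operatorname{var}\hat q(\theta)=J_2-|H|^{1/2}J_1^2 .$$

So (5) follows once we show

$$J_1=q(\theta)+\tfrac12k_2\operatorname{tr}(HA)+o(\operatorname{tr}H),\qquad J_2=v\,q(\theta)+o(1). \tag{6}$$

Suppose first that the density is bounded. The claim for $J_2$ is then dominated convergence. For $J_1$, write

$$q(\theta+x)=q(\theta)+x^T\nabla q(\theta)+\tfrac12x^TAx+\|x\|^2w(x),$$

where $w$ is bounded and $w(x)\to0$ as $x\to0$. Put $x=H^{1/2}u$ and integrate against $K$. The polynomial part gives $q(\theta)+\frac12k_2\operatorname{tr}(HA)$. Since $\|x\|^2\le\|u\|^2\operatorname{tr}H$, the remainder is $o(\operatorname{tr}H)$ by C2 and dominated convergence.

Under C3(ii) or C3(iii), choose a ball of radius $\delta$ about $\theta$ on which the density is bounded. The argument just given applies to the density times the indicator of this ball. The mass outside the ball adds to $J_j$ at most

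$$|H|^{-1/2}\sup\{K^j(u):\|u\|^2\ge\delta^2/\operatorname{tr}H\}.$$

Under (ii) this bound is eventually zero. Under (iii) it is $O(\{\operatorname{tr}H\}^{-p/2})\cdot o(\{\operatorname{tr}H\}^{(p+2)/2})=o(\operatorname{tr}H)$. Thus (6) holds in each case. (This treatment of the tail follows Parzen 1962 and Skorski 2019.) □

**Proof for Theorem 2:** (a) Suppose $A$ is definite. Neither (2) nor (3) depends on its sign, so take it positive definite. Put

$$r=Q(\theta)^{1/(p+4)},\qquad S=(qr)^{1/2}A^{-1/2}.$$

Then $SAS=qrI$. Also $|S|=1/(qr^2)$, because $|A|=q^{p+2}r^{p+4}$. Substituting $H=SGS$ in (3) gives

$$L_1(\theta,SGS)=r^2\Big\{\frac{k_2^2}4(\operatorname{tr}G)^2+\frac v{|G|^{1/2}}\Big\}. \tag{7}$$

The map $G\mapsto SGS$ is a bijection of $\mathcal H$, and the expression in braces does not involve $\theta$. Calling its infimum $\kappa$, we obtain $\rho(\theta)=\kappa r^2$.

If $A$ is not definite, there is a unit vector $e$ with $e^TAe=0$. For $\varepsilon,t>0$, the matrix $H=\varepsilon I+t\,ee^T$ has

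$$\operatorname{tr}(HA)=\varepsilon\operatorname{tr}A,\qquad |H|=\varepsilon^{p-1}(\varepsilon+t).$$

Letting $t\to\infty$ and then $\varepsilon\to0$ in (3) gives $\rho(\theta)=0$.

(b) If $A(\theta^*)$ is not definite, then $\rho(\theta^*)=0$, which is minimal. Otherwise $Q\ge Q(\theta^*)>0$ on $\Theta$, so no Hessian on $\Theta$ is singular. Outside the exceptional case they are therefore all definite, and $\rho=\kappa Q^{2/(p+4)}$ is least at $\theta^*$. On a connected $\Theta$ the ordered eigenvalues, being continuous and nonzero, keep their signs, so the exception cannot occur. For $p=1$ no matrix is indefinite. □

**Proof for Corollary 1:** For $G\in\mathcal H$, let $g=|G|^{1/p}$. The inequality of arithmetic and geometric means gives $\operatorname{tr}G\ge pg$, with equality at $G=gI$. By (7),

$$\kappa=\inf_{g>0}\big\{\tfrac14k_2^2p^2g^2+vg^{-p/2}\big\}.$$

This convex function of $g$ is stationary at $g=\{v/(pk_2^2)\}^{2/(p+4)}$, which gives the stated value. In the exceptional case, $\rho(\theta^*)>0$, while $\rho=0$ at the point with indefinite Hessian. If no Hessian on $\Theta$ is indefinite, then $\rho=\kappa Q^{2/(p+4)}$ on all of $\Theta$, since both sides vanish at singular Hessians. □

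**Proof for Corollary 2:** Fix $H\in\mathcal H$. The sequence $H_m=m^{-2/(p+4)}H$ is allowed, and (5) gives $m^{4/(p+4)}R_m(\theta,H_m)\to L_1(\theta,H)$. So the infimum is at most $\rho(\theta)$, for either kind of limit.

The reverse inequality is trivial if $A$ is not definite, because then $\rho(\theta)=0$. If $A$ is definite, then $\operatorname{abs}\{\operatorname{tr}(HA)\}\ge a\operatorname{tr}H$ for all $H\in\mathcal H$, where $a>0$ is the least absolute eigenvalue of $A$. Along any allowed sequence, (5) and (4) now give

$$R_m(\theta,H_m)=\{1+o(1)\}L_m(\theta,H_m)\ge\{1+o(1)\}\,m^{-4/(p+4)}\rho(\theta).$$

□
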